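# Entanglement gives an unbounded waiting-time advantage in similarity routing at fixed load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routers that share entanglement can coordinate without exchanging messages, but the waiting-time gains reported so far are small. We show that the gain can grow with the size of the system. Two routers feed $m$ servers at a fixed arrival rate per server. Customers come in pairs whose members reach different routers a bounded random time apart and carry noisy copies of a random binary key. Work is saved when both members reach the same server. Suppose that stability, or a throughput target for a baseline task, requires this for a fixed fraction of pairs. We prove that the optimal classical mean waiting time is $\Theta(\min\{m\tau,\delta\})$, even with unlimited memory and complete delayed state information. Here $\tau$ is the processing time and $\delta$ is the communication latency, assumed to be at least twice the largest arrival offset. If the keys have bitwise correlation $\eta$ and length at least a suitable constant times $m$, and the required fraction is below $\eta^2/(2-\eta^2)$, entangled routers achieve waiting time $O(1)$ without messages. If the fraction exceeds $\eta^2$, entanglement does not change the order of the waiting time. The protocol uses $O(\log m)$ qubits per customer, and any fixed positive state fidelity suffices over a corresponding range of loads.

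## I. Introduction

A router often has two competing goals. It should spread requests over the servers, so that queues stay short. It should also send related requests to the same server, so that they can share a cache entry or a loaded context. If related requests carry identical keys, a common hash function achieves both goals. If their keys are only similar, as with two noisy readings of one event, the goals conflict.

Ferreira da Silva and Wehner [1] showed that entanglement can ease a conflict between splitting and bunching requests. In a system of two routers and two servers, it lowers the waiting time at a given throughput of a baseline task. The gain is small and is certified numerically. It is measured against classical rules that see only the current request, and the analysis assumes simultaneous arrivals and perfect entanglement. For unsynchronized arrivals, their simulations use a clock and buffers so that both routers consume the same entangled pair. They leave delayed state information and imperfect entanglement to future work.

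The broader question is whether entanglement can give a large operational gain over every classical policy that the latency permits. In this work, we show that it can, in a many-server model with noisy keys. Over an explicit range of fixed loads, and for sufficiently long random keys, entangled routers keep the mean waiting time bounded as the number of servers $m$ grows. Classical routers must either wait for communication or crowd their customers onto a few servers. When the latency is at least of order $m$ service times, or when routers must dispatch on arrival, the advantage is a factor $\Omega(m)$.

The main obstacle is alignment. Of order $m$ customers arrive between the two members of a pair, so the routers cannot tell which entangled state belongs to which pair. Our protocol never makes this assignment. Each router measures all of its entangled registers in a basis built from the keys it has received, and the outcomes decide which customer uses which register.

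## II. Related Work

We take from [1] the paired arrivals, the baseline task, and the method of passing between a queue and a non-local game. Our model has many servers, arrival offsets, and keys in place of random service times. Gardiner et al. [2] recovered the advantage of [1] by reinforcement learning. Load balancing through small non-local games is discussed in [3–5], and [4] derives hardware requirements. Bolduc and Jennings [6] solve, for a wide range of parameters, a game in which two routers each place one job and jobs with equal keys should meet. They find a small additive advantage.

The closest technique comes from large Bell violations. In the Khot–Vishnoi game [7–9], each player selects one element of a coset of the Hadamard code. Buhrman, Regev, Scarpa and de Wolf [9], building on Kempe, Regev and Toner [8], measure a maximally entangled state in the basis given by the coset. They obtain success probability $\eta^2$ and bound classical players by hypercontractivity. Our measurement of a single register adapts theirs. Our rule of taking the first successful register is correlated sampling [10, 11]. We use these ideas to route all customers at once, online, from unstructured keys. We also prove limits on arbitrary quantum strategies and transfer the separation to a queueing system with delayed feedback.

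The usual classical tool for this task is locality-sensitive hashing [12]. Our classical bound follows the noise-stability lower bounds for hashing [13–15]. When customers may be copied, the task becomes a one-round similarity join, studied classically in [16].

## III. System Description

There are two routers, $A$ and $B$, and $m$ identical first-come, first-served servers. A server without customers runs a preemptible baseline task.

*Arrivals.* The members of a pair reach $A$ at time $t$ and $B$ at time $t'$. The points $(t,t')$ form a Poisson process of intensity $\lambda m/(2H)$ on the band $|t-t'|\le H$. Each router therefore sees a Poisson stream of rate $\lambda m$. The system starts empty at time $0$, and earlier arrivals are discarded.

*Keys.* The customer at $A$ carries a uniform key $X\in\{\pm1\}^d$. Its partner carries a key $Y$, obtained by flipping each bit of $X$ independently with probability $(1-\eta)/2$, where $0<\eta<1$. We call such strings $\eta$-correlated. Keys are independent across pairs and independent of arrival times.

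*Service.* A customer needs a warm-up of length $\sigma>0$ and then processing of length $\tau>0$. The warm-up is skipped if the server has already served the customer's partner. A pair is *bunched* if both members go to the same server. A dispatched customer stays at its server.

*Policies.* Each router sees its own arrival times and keys, and has a clock, unlimited memory and shared randomness. Routers and servers may exchange arbitrary messages with latency $\delta\ge2H$. In addition, both routers are told the keys and arrival times of each pair, as a pair, at time $\min\{t,t'\}+\delta$. They receive no other information. A router may hold a customer before dispatching it. These are the *classical* policies. *Quantum* policies may also use pre-shared entanglement and quantum messages with the same latency.

*Performance.* A customer's waiting time runs from its arrival until a server starts work on it. We define

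$$W=\limsup_{T\to\infty}\frac{\mathbb E[\text{total waiting time of customers arriving in }[0,T]]}{2\lambda mT}.$$

The baseline throughput $\mathcal T$ is the lower limit of the expected fraction of server time in $[0,T]$ spent on the baseline task. Let $\lambda mT\,p_T$ be the expected number of bunched pairs with both arrivals in $[0,T]$. The bunching probability is $p=\liminf_T p_T$.

For $b\in[0,1)$, let $W^{\rm cl}(b)$ and $W^{\rm qu}(b)$ be the infima of $W$ over classical and quantum policies with $\mathcal T\ge b$. At $b=0$ the constraint is empty, and these are simply the optimal mean waiting times.

## IV. The Coordination Challenge

At bunching probability $p$, the load per server is

$$\rho(p)=\lambda\bigl(2\tau+(2-p)\sigma\bigr).$$

**Lemma 1 (Throughput and bunching).** *Every policy with $W<\infty$ has $\mathcal T=1-\rho(p)$.*

The proof is in Appendix D. Define $p_b$ by $\rho(p_b)=1-b$. A policy with finite waiting time meets the target $b$ exactly when $p\ge p_b$. We study the case $0<p_b<1$, in which the routers must bunch a fixed fraction of the pairs. The following game isolates this task.

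**Definition 1 (Matching game).** Draw $k$ independent $\eta$-correlated pairs $(X_i,Y_i)$. Router $A$ receives $X_1,\dots,X_k$ and router $B$ receives $Y_1,\dots,Y_k$, in independent uniformly random orders. Without communicating, each router assigns each of its customers to a server. Let $n_s^A$ and $n_s^B$ be the numbers they send to server $s$. The *bunching probability* $p$ is the expected fraction of bunched pairs. The *crowding* is

$$q=\frac1{2k^2}\,\mathbb E\sum_s\bigl[(n_s^A)^2+(n_s^B)^2\bigr].$$

Independent uniform routing has $q\le1/k+1/m$ and $p=1/m$. Sending everyone to one server has $p=q=1$. Throughout, we write

$$\theta=\frac{1-\eta}{1+\eta},\qquad g(z)=\frac z{2-z}.$$

**Theorem 1 (Classical bunching requires crowding).** *For all $k$, $m$ and $d$, every classical strategy for the matching game satisfies $p\le q^\theta$.*

The proof is in Appendix A. The theorem allows shared randomness, and it allows each decision to depend on all $k$ keys held by the router.

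## V. Entanglement as a Coordination Resource

Fix integers $\ell,N\ge1$ and $2\le D\le\binom d\ell$. Choose $D$ distinct $\ell$-element subsets $S\subseteq\{1,\dots,d\}$. The *feature vector* $u(x)\in\{\pm1\}^D$ of a key $x$ lists the products $\prod_{i\in S}x_i$. In the basic case $\ell=1$, it consists of $D$ bits of the key.

The routers share $N$ *registers*, each in the state $|\Phi\rangle=D^{-1/2}\sum_{a=1}^D|a\rangle|a\rangle$. Register $j$ has a server label $s_j$. The labels are independent, uniform and known to both routers.

**Key-basis protocol.** On receiving a customer with key $x$, a router acts as follows.

1. It projects $u(x)$ onto the orthogonal complement of the feature vectors it has already seen, and normalizes the result to a unit vector $v$. If the projection vanishes, it sets $v=0$.
2. It measures $\{vv^{\mathsf T},I-vv^{\mathsf T}\}$ on its half of every register. We call the first outcome a *click*.
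3. It sends the customer to $s_j$, where $j$ is the smallest index that clicks. If none clicks, it chooses a uniformly random server.

A router's projectors are mutually orthogonal, so no register clicks for two of its customers. This spreads the load. Partners have overlapping vectors, so their clicks tend to coincide.

We allow imperfect entanglement. The registers have *fidelity $\phi$* if their joint state is a product $\bigotimes_j\varrho_j$ with $\langle\Phi|\varrho_j|\Phi\rangle\ge\phi$. In that case the routers first twirl each register using shared randomness (Appendix B). Local operations are assumed ideal.

**Theorem 2 (Bunching without crowding).** *Let $2k\le D\le\binom d\ell$, and let the registers have fidelity $\phi$. In the matching game, the key-basis protocol has $q\le1/k+1/m$ and*

$$p\ge\bigl(1-e^{-N/D}\bigr)\,g\Bigl(\phi\,\eta^{2\ell}(1-2k/D)^2\Bigr).$$

Take $k=m$ and $\ell=\phi=1$, and let $D/k$ and $N/D$ be large constants. Then $q\le2/m$ and $p$ is at least about $g(\eta^2)$. At the same crowding, classical strategies have $p\le(2/m)^\theta$.

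The next theorem shows that, in this regime, the bunching probability is asymptotically within a factor of two of the best possible. It also shows that the cost of $O(k\log m)$ qubits has the optimal order.

**Theorem 3 (Limits on quantum strategies).** *Consider any quantum strategy for the matching game.*

*(a) It satisfies $p\le\eta^2+8q^{1/6}$.*

*(b) If $p>0$ and the strategy uses shared randomness and a state of local dimension $\Delta$, then*

$$\frac p4\le\Delta^2\left[\frac{2e}p\Bigl(\frac{8e^2q}p\Bigr)^{\theta}\right]^{\lceil pk/2\rceil}.$$

*In particular, if $k=m\to\infty$, $q=O(1/m)$ and $p$ is bounded away from zero, then $\log\Delta=\Omega(k\log m)$.*

The proofs are in Appendices B and C.

## VI. Main Results

Two lemmas connect the game to the queueing system. The first turns a bound on the game into a bound on all policies. The second controls the waiting time of simple policies. Both are proved in Appendix D.

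**Lemma 2 (From the game to waiting time).** *Let $f(q)=q^\theta$ for classical policies and $f(q)=\eta^2+8q^{1/6}$ for quantum policies. For every policy with $W<\infty$ and every integer $n\ge1$,*

$$p\le\frac1{2n}+f\!\left(\frac{8n^2(2W+\tau+H)}{\lambda H\tau m}\right)+\frac{4W}\delta .$$

*The last term may be omitted if the policy never holds customers.*

An *epoch policy* divides time into epochs of length $L\ge H$ and dispatches customers on arrival. It applies the same rule in each epoch, using only that epoch's arrivals and fresh resources, and it treats the servers symmetrically. Let $\lambda mL\,p'$ be the expected number of bunched pairs with both arrivals in a given epoch. Let $M$ be the number of customers sent to a given server in that epoch.

**Lemma 3 (Epoch policies).** *An epoch policy has $p\ge p'$. If $\rho(p')<1$, then*

$$W\le\frac{(\tau+\sigma)\,\mathbb E[M^2]}{L}\left(\frac1\lambda+\frac{\tau+\sigma}{1-\rho(p')}\right).$$

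**Theorem 4 (Unbounded advantage at fixed load).** *Fix $\lambda,\tau,\sigma,H,\eta$ and $b$ with $0<p_b<1$. The following hold for all sufficiently large $m$, with constants independent of $m$, $d$ and $\delta\ge2H$.*

*(a) $W^{\rm cl}(b)=\Theta(\min\{m\tau,\delta\})$.*

*(b) Fix also $\phi\in(0,1]$ and an integer $\ell\ge1$ with $p_b<g(\phi\eta^{2\ell})$. There is a constant $C$ such that $W^{\rm qu}(b)=O(1)$ whenever $\binom d\ell\ge Cm$. The policy that achieves this sends no messages and never holds customers. On average it uses $O(1)$ registers per customer, each of local dimension $O(m)$ and fidelity $\phi$.*

*(c) If $p_b>\eta^2$, then $W^{\rm qu}(b)=\Theta(\min\{m\tau,\delta\})$.*

*If holding is forbidden, (a) and (c) hold with $\Theta(m\tau)$ instead.*

*Proof.* We begin with the lower bounds in (a) and (c). In both cases $a=p_b-f(0)$ is positive. Choose $n$ with $1/(2n)\le a/3$, and $q_0>0$ with $f(q_0)\le f(0)+a/3$. A policy with $W<\infty$ and $\mathcal T\ge b$ has $p\ge p_b$. By Lemma 2, either $4W/\delta\ge a/3$, or

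$$2W+\tau+H>\frac{q_0\lambda H\tau m}{8n^2}.$$

Without holding, the second alternative must occur. This proves the lower bounds.

For the upper bounds, note that the expected number of pairs lying wholly in one epoch is $\lambda mL\,(1-H/(2L))$. Choose $L$ with $1-H/(2L)>p_b$, and send all customers of an epoch to one shared random server. Then $p'>p_b$ and $\mathbb E[M^2]=O(m)$. Lemmas 1 and 3 give $\mathcal T>b$ and $W=O(m)$.

Alternatively, hold both members of each pair until the pair is announced, and then send them to a shared random server. Each server is an $M/D/1$ queue of pairs with load $\rho(1)<1-b$. Hence $W\le\delta+O(1)=O(\delta)$.

For (b), choose constants $L\ge H$ and $c>2$ so large that

$$p^*:=\Bigl(1-\frac H{2L}\Bigr)(1-e^{-c})\,g\bigl(\phi\eta^{2\ell}(1-2/c)^2\bigr)>p_b .$$

Restart the key-basis protocol in each epoch, with $D=\lceil c\lambda mL\rceil$ and $N=\lceil cD\rceil$.

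Tag a pair lying wholly in an epoch. By the Mecke formula [20], the other pairs form an independent copy of the arrival process. The keys preceding the tagged members in the epoch are therefore independent of the tagged keys. Their expected number at each router is at most $\lambda mL$. Lemma 5 of Appendix B gives $p'\ge p^*$.

By the same lemma, each router sends its customers to independent uniform servers. Thus $M$ is a sum of two Poisson variables of mean $\lambda L$, and $\mathbb E[M^2]\le4(\lambda L+\lambda^2L^2)$. Since $\rho(p')\le\rho(p^*)<1-b$, Lemmas 1 and 3 give $\mathcal T>b$ and $W=O(1)$. ∎

### A. Illustrative Example: Shared Warm-up

Take $\tau=\sigma=1$ and $\lambda=1/3.8$, so that $\rho(p)=(4-p)/3.8$. Finite waiting time requires bunching at least one pair in five. Let partners' keys differ in each bit with probability $0.1$, so that $\eta=0.8$.

With perfect registers and long enough keys, $g(\eta^2)=8/17$. Entangled routers then have bounded waiting time while reserving any fraction $b\le0.07$ of server time for the baseline task. For $b=0$, fidelity $0.53$ suffices. Every classical policy has waiting time $\Omega(\min\{m,\delta\})$, even for $b=0$.

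### B. Copying Customers: Similarity Joins

In a similarity join, nearly all pairs must meet, and a customer may be copied to several servers. Modify the matching game accordingly. Let $p$ be the probability that a pair shares at least one server. Let $\Lambda$ be the expected maximum number of copies received by a server.

**Theorem 5 (Joins with constant overhead).** *Every classical strategy has $\Lambda\ge p\,(k/m)\,m^{(1-\eta)/2}$. If $d\ge4k$ and $0<\varepsilon<1$, a quantum strategy with perfect registers has*

$$p\ge1-\varepsilon-\frac8{\eta^2k},\qquad \Lambda\le2\left\lceil\frac{64\ln(1/\varepsilon)}{\eta^2}\cdot\frac km\right\rceil .$$

For $k\ge m$ and fixed $\eta$ and $\varepsilon$, entanglement thus reduces the overhead over the ideal load from a power of $m$ to a constant. The proof is in Appendix E.

## VII. Discussion and Outlook

The advantage does not depend on light traffic or on a convex baseline output. It arises because classical routers can bunch a constant fraction of pairs only by crowding or waiting. Fixed noise in the shared state narrows the range of loads covered by Theorem 4(b), but leaves the order of the advantage unchanged. Shorter keys have the same effect, since length of order $m^{1/\ell}$ suffices at correlation $\eta^\ell$.

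The results are asymptotic, and we have not optimized constants. For a sense of scale, take the game with $\eta=1/3$, $k=m$ and $q\le2/m$. The classical bound is $\sqrt{2/m}$, while our guarantee approaches $1/17$ for long keys and perfect registers. The two separate once $m>578$.

The hardware is more demanding than in [1]. Each arrival triggers $O(m)$ non-destructive measurements on stored registers of dimension $O(m)$. The model also has limits. Unrelated keys are independent, servers cannot forward customers, and, as in [1], transit time from routers to servers is not counted. Our theorems make no claim about the two-server system of [1] itself.

We have not determined the quantum waiting time when $g(\eta^2)\le p_b\le\eta^2$. Other open questions are how the advantage changes with more than two routers, and with clustered keys.

## VIII. Conclusion

We have given a routing model in which entanglement changes how the optimal waiting time scales at fixed load. For long random keys and an explicit range of loads, entangled routers achieve $O(1)$, whereas the classical optimum is $\Theta(\min\{m\tau,\delta\})$ even with memory and delayed feedback. Because the keys themselves select the entangled registers, the routers need neither simultaneous arrivals nor a common numbering of pairs.

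## Appendix A: Classical Strategies

Write $X=(X_1,\dots,X_k)$ and $Y=(Y_1,\dots,Y_k)$. These are $\eta$-correlated strings in $\{\pm1\}^{kd}$. By symmetry, $p$ is the probability that pair $1$ is bunched. We also use the following observation.

(∗) The list a router receives consists of independent uniform keys, whatever its order. The positions of pairs $1,\dots,k$ in that list are therefore uniformly random and independent of the list itself.

The two-function hypercontractivity theorem [17, Chapter 10] states that $\mathbb E[F(X)G(Y)]\le\|F\|_{1+\eta}\|G\|_{1+\eta}$ for real functions of $\eta$-correlated strings.

**Lemma 4.** *Let $F_s$ and $G_s$ be finite families of $[0,1]$-valued functions with means $\alpha_s$ and $\beta_s$. Then*

$$\sum_s\mathbb E[F_s(X)G_s(Y)]\le\sum_s(\alpha_s\beta_s)^{1/(1+\eta)}.$$

*If $\sum_s\alpha_s\le1$ and $\sum_s\beta_s\le1$, the right side is at most $(\sum_s\alpha_s\beta_s)^\theta$.*

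*Proof.* The first claim follows from hypercontractivity, since $F_s^{1+\eta}\le F_s$ and $G_s^{1+\eta}\le G_s$. For the second, note that $1/(1+\eta)=\theta+(1-\theta)/2$. Hölder's inequality bounds the sum by

$$\Bigl(\sum_s\alpha_s\beta_s\Bigr)^\theta\Bigl(\sum_s\sqrt{\alpha_s\beta_s}\Bigr)^{1-\theta}.$$

The last factor is at most $1$ by Cauchy–Schwarz. ∎

*Proof of Theorem 1.* Since $q^\theta$ is concave, we may fix the shared randomness. Let $F_s(X)$ be the probability, over $A$'s order and private coins, that $A$ sends its member of pair $1$ to $s$. Define $G_s(Y)$ likewise. Then $p=\sum_s\mathbb E[F_s(X)G_s(Y)]$.

By (∗), $\alpha_s=\mathbb E[n_s^A]/k$ and $\beta_s=\mathbb E[n_s^B]/k$. Jensen's inequality gives

$$\sum_s\alpha_s\beta_s\le\tfrac12\sum_s(\alpha_s^2+\beta_s^2)\le q,$$

and Lemma 4 completes the proof. ∎

## Appendix B: The Key-Basis Protocol

The following lemma gives Theorem 2 on setting $K=k$.

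**Lemma 5.** *In the key-basis protocol, conditional on all arrivals and keys, each router sends its customers to independent uniform servers. Tag a pair, and suppose that the two lists of keys preceding its members are jointly independent of its own keys. Suppose each list has expected length at most $K\le D/2$. With registers of fidelity $\phi$, the pair is bunched with probability at least*

$$(1-e^{-N/D})\,g\bigl(\phi\eta^{2\ell}(1-2K/D)^2\bigr).$$

*Proof.* Distinct customers of one router never click on the same register, and the labels are independent of all clicks. This proves the first claim.

**Step 1: Overlap.** Let $u_A,u_B$ be the tagged feature vectors, and let $P_A,P_B$ be the projections applied to them. The projections are independent of $(u_A,u_B)$. We have $\mathbb E[u_Bu_A^{\mathsf T}]=\eta^\ell I$ and

$$\operatorname{tr}(P_AP_B)\ge D-\operatorname{tr}(I-P_A)-\operatorname{tr}(I-P_B).$$

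Hence

$$\mathbb E\langle P_Au_A,P_Bu_B\rangle=\eta^\ell\,\mathbb E\operatorname{tr}(P_AP_B)\ge\eta^\ell(D-2K).$$

Let $\omega=\langle v_A,v_B\rangle^2$ be the squared overlap of the measured vectors. Both projected vectors have norm at most $\sqrt D$, so

$$\omega\ge\langle P_Au_A,P_Bu_B\rangle^2/D^2. \tag{B1}$$

Jensen's inequality gives $\mathbb E\omega\ge\eta^{2\ell}(1-2K/D)^2$.

**Step 2: One register.** The routers twirl a register by applying $U\otimes\bar U$ for a fresh shared Haar-random unitary $U$. This preserves its fidelity and produces a state $\nu|\Phi\rangle\langle\Phi|+(1-\nu)I/D^2$ with $\nu\le1$ [18]. Thus $\nu+(1-\nu)/D^2\ge\phi$.

Fix all arrivals and keys, and suppose $v_A,v_B\ne0$. All projectors in the protocol commute. The statistics of the two tagged measurements therefore do not depend on the other measurements or on their timing. On a given register, each clicks with probability $1/D$. Both click with probability $\gamma/D$, where

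$$1\ge\gamma=\nu\omega+\frac{1-\nu}D\ge\Bigl(\nu+\frac{1-\nu}{D^2}\Bigr)\omega\ge\phi\omega .$$

Given that at least one clicks, both click with probability $\gamma/(2-\gamma)\ge g(\phi\omega)$.

**Step 3: The first click.** The registers are independent, so some register clicks for a tagged customer with probability at least $1-e^{-N/D}$. If the first such register clicks for both, the pair is bunched. The conditional bunching probability is thus at least $(1-e^{-N/D})g(\phi\omega)$. This also holds when a vector is zero, since then $\omega=0$. The function $g$ is increasing and convex on $[0,1]$, so averaging and Step 1 finish the proof. ∎

## Appendix C: Limits on Quantum Strategies

### 1. Proof of Theorem 3(a)

By concavity we may fix the shared randomness, and we may take the state $\psi$ to be pure. Write $\langle O\rangle=\langle\psi|O|\psi\rangle$. Let $A_s(X)$ be the POVM element for sending $A$'s member of pair $1$ to $s$, averaged over $A$'s order. Define $B_s(Y)$ likewise. Operators of different routers commute, and

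$$p=\sum_s\mathbb E\langle A_s(X)B_s(Y)\rangle.$$

We show that small crowding suppresses the Fourier terms of degrees $0$ and $1$.

**Step 1: Crowding.** Put $\bar B_s=\mathbb E B_s(Y)$. Let $E_o$ be $B$'s POVM element for the complete assignment $o$, averaged over its input. By (∗), $\bar B_s=\sum_oz_oE_o$ with $z_o=n^B_s(o)/k$. Since

$$\sum_oz_o^2E_o-\bar B_s^2=\sum_o(z_o-\bar B_s)E_o(z_o-\bar B_s)\ge0,$$

we have $\sum_s\langle\bar B_s^2\rangle\le2q$.

**Step 2: Truncation.** Fix $\varepsilon>0$. Let $\Pi_s$ be the spectral projector of $\bar B_s$ for $[0,\varepsilon]$. Put $B_s'=\Pi_sB_s\Pi_s$ and $\tilde p=\sum_s\mathbb E\langle A_s(X)B'_s(Y)\rangle$.

Apply the triangle inequality, in the norm $(\sum_s\mathbb E\|\cdot\|^2)^{1/2}$, to

$$A_s^{1/2}B_s^{1/2}\psi=A_s^{1/2}B_s^{1/2}\Pi_s\psi+A_s^{1/2}B_s^{1/2}(I-\Pi_s)\psi.$$

The squared norm of the last term is at most

$$\sum_s\langle(I-\Pi_s)\bar B_s(I-\Pi_s)\rangle\le\frac1\varepsilon\sum_s\langle\bar B_s^2\rangle\le\frac{2q}\varepsilon.$$

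Hence $\sqrt p\le\sqrt{\tilde p}+\sqrt{2q/\varepsilon}$. Since $p\le1$, it follows that $p\le\tilde p+2\sqrt{2q/\varepsilon}$.

**Step 3: Fourier expansion.** Expanding in the parity functions on $\{\pm1\}^{kd}$ gives

$$\tilde p=\sum_S\eta^{|S|}\sum_s\langle\hat A_s(S)\hat B'_s(S)\rangle,$$

with Hermitian coefficients. Parseval's identity gives $\sum_{s,S}\langle\hat A_s(S)^2\rangle\le1$ and

$$\sum_S\hat B'_s(S)^2=\mathbb E[B_s'^2]\le\Pi_s\bar B_s\Pi_s. \tag{C1}$$

The right side of (C1) is at most $\varepsilon I$, and it is also at most $\bar B_s$. Since $\sum_s\bar B_s=I$, Cauchy–Schwarz bounds the terms with $|S|\ge2$ by $\eta^2$ in total. The term $S=\emptyset$ is at most $\varepsilon$.

**Step 4: Degree one.** Fix $s$, and put $C_j=\hat B'_s(\{j\})$, $V=\sum_jC_j^2$ and $\Gamma_s(x)=\sum_jx_jC_j$. For uniform $x$,

$$\mathbb E\,\Gamma_s^4=\sum_{i,j}\bigl(C_i^2C_j^2+C_iC_j^2C_i+C_iC_jC_iC_j\bigr)-2\sum_jC_j^4 .$$

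By (C1), $V\le\varepsilon I$. The first two sums have expectations $\langle V^2\rangle$ and $\sum_i\langle C_iVC_i\rangle$, each at most $\varepsilon\langle V\rangle$. The third has expectation $\sum_{i,j}\langle C_jC_i\psi,C_iC_j\psi\rangle$, which is at most the second by Cauchy–Schwarz. Since also $V\le\bar B_s$, we get $\sum_s\mathbb E\langle\Gamma_s^4\rangle\le3\varepsilon$.

For $a\in[0,1]$, real $y$ and $t>0$, we have $ay\le ta+y^4/t^3$. Apply this to the commuting operators $A_s(x)$ and $\Gamma_s(x)$, with $t=\varepsilon^{1/4}$. The terms with $|S|=1$ sum to

$$\eta\sum_s\mathbb E\langle A_s(x)\Gamma_s(x)\rangle\le t+3\varepsilon/t^3=4\varepsilon^{1/4}.$$

Altogether $p\le\eta^2+\varepsilon+4\varepsilon^{1/4}+2\sqrt{2q/\varepsilon}$. Taking $\varepsilon=q^{2/3}$ and using $q\le1$ gives the claim. ∎

### 2. Proof of Theorem 3(b)

Put $r=\lceil pk/2\rceil$ and $q'=8q/p$. Call a router's assignment *balanced* if $\sum_s(n_s/k)^2\le q'$. Let $\mathcal E$ be the event that both assignments are balanced and at least $r$ pairs are bunched. At least $r$ pairs are bunched with probability at least $p/2$. By Markov's inequality, some assignment is unbalanced with probability at most $p/4$. Thus $\Pr[\mathcal E]\ge p/4$.

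We use the standard device of replacing the shared state by the maximally mixed one. Every state is at most $I=\Delta^2(I/\Delta)\otimes(I/\Delta)$. The replacement therefore gives a classical strategy with $\Pr[\mathcal E]\ge p/(4\Delta^2)$.

Now take any classical strategy and fix its shared randomness. For a tuple $\mathbf s=(s_1,\dots,s_r)$ of servers, let $F_{\mathbf s}(X)$ be the probability that $A$ is balanced and sends its members of pairs $1,\dots,r$ to $\mathbf s$. Define $G_{\mathbf s}(Y)$ likewise. By (∗) and the inequality $k(k-1)\cdots(k-r+1)\ge(k/e)^r$,

$$\alpha_{\mathbf s}\le e^r\,\mathbb E\Bigl[\mathbf 1\{A\text{ balanced}\}\prod_{i=1}^r\frac{n^A_{s_i}}k\Bigr].$$

Jensen's inequality gives $\sum_{\mathbf s}\alpha_{\mathbf s}^2\le(e^2q')^r$, and the same holds for $\beta$. Lemma 4 and a union bound over sets of $r$ pairs give

$$\Pr[\mathcal E]\le\binom kr(e^2q')^{\theta r}\le\Bigl[\frac{2e}p(e^2q')^\theta\Bigr]^r .$$

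Comparing the two bounds proves the inequality. Taking logarithms gives the final claim. ∎

## Appendix D: Queueing Analysis

In this appendix, limits in $T$ are taken at fixed $m$.

### 1. Proof of Lemma 1

Let $n_s$ be the number of customers present at time $T$, including held ones, that are served by $s$. The $j$-th of them to be served waits at least $(j-2)\tau$. Their total waiting time is therefore at least $\tau n_s(n_s-3)/2$.

Since $W<\infty$, the customers arriving by $T$ have expected total waiting time $O(T)$. Hence $\mathbb E[n_s^2]=O(T)$, and the expected unfinished work at $T$ is $O(\sqrt T)$.

The expected work arriving by $T$ is $mT\rho(p_T)+O(1)$, where the error accounts for pairs that straddle $T$. The expected fraction of server time spent on the baseline task is thus $1-\rho(p_T)+o(1)$. Taking lower limits proves the lemma. ∎

### 2. Proof of Lemma 2

Put $h=H/n$ and $I_i=[ih,(i+1)h)$. Call $I_i\times I_j$ a *cell* if $i,j\ge0$ and $|i-j|\le n-1$. Cells are disjoint and lie in the band. The number of pairs in a cell is Poisson with mean

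$$\kappa=\frac{\lambda mH}{2n^2}.$$

If $J$ cells lie in $[0,T]^2$, then $J\kappa=(1-\frac1{2n})\lambda mT+O(1)$.

**Step 1: Each cell is a matching game.** Fix a cell $Q=I_i\times I_j$ and put $t_0=h\min\{i,j\}$. All its customers arrive in $[t_0,t_0+H)$. Condition on the following data: all pairs outside $Q$ with their keys, the number $k$ of pairs in $Q$, and the sorted arrival times of those pairs at each router. The keys in $Q$ are still independent $\eta$-correlated pairs. If we number these pairs at random, they arrive at the two routers in independent uniform orders.

The state of the system at $t_0$, including messages in transit, is independent of those keys and orders. Regard it as the shared resource, giving each message in transit to its recipient. Messages sent from $t_0$ onward, and announcements of pairs in $Q$, arrive no earlier than $t_0+\delta$. All other arrivals and announcements are fixed by the conditioning. Before $t_0+\delta$, each router therefore acts locally on its share of the resource and its own list of keys.

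Call a customer of $Q$ *late* if it is not dispatched before $t_0+\delta$. Assign each late customer to a fictitious server of its own. This defines a strategy for the matching game with $m+2k$ servers, and the strategy is classical if the policy is. By Theorem 1 or Theorem 3(a), its parameters satisfy $p_Q\le f(q_Q)$. Cells with $k=0$ contribute nothing below.

**Step 2: Crowding causes waiting.** The customers of $Q$ that one router sends to one server all arrive within an interval of length $h$. The $j$-th of them to be served waits at least $(j-1)\tau-h$. The total waiting time $U_Q$ of the cell's customers thus satisfies

$$U_Q\ge\frac\tau2\sum_s\bigl[n_s^A(n_s^A-1)+n_s^B(n_s^B-1)\bigr]-2hk .$$

Fictitious servers contribute zero to this sum. Taking expectations, and averaging over the conditioning, gives

$$\mathbb E[k^2q_Q]\le\frac{\mathbb E U_Q}\tau+\kappa\Bigl(1+\frac{2h}\tau\Bigr).$$

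Chebyshev's inequality gives $\Pr[k<\kappa/2]\le4/\kappa$. Since $q_Q\le1$,

$$\mathbb E[kq_Q]\le\frac2\kappa\,\mathbb E[k^2q_Q]+2\le\frac{2\,\mathbb EU_Q}{\kappa\tau}+\frac{4(\tau+H)}\tau .$$

**Step 3: Summation.** Sum over the $J$ cells in $[0,T]^2$. They contain disjoint sets of customers, so

$$\sum_Q\mathbb EU_Q\le2\lambda mT\,(W+o(1))\le4J\kappa\,(W+o(1)).$$

Hence

$$\bar q:=\frac1{J\kappa}\sum_Q\mathbb E[kq_Q]\le\frac{4(2W+\tau+H)}{\kappa\tau}+o(1).$$

Since $f$ is concave, Jensen's inequality with weights $k$ gives $\sum_Q\mathbb E[kp_Q]\le J\kappa f(\bar q)$.

A bunched pair lies outside these cells, or is bunched in its cell's game, or has a late member. A late customer waits at least $\delta-H\ge\delta/2$. The expected number of late customers is therefore at most $4\lambda mT(W+o(1))/\delta$, and it is zero without holding. Dividing by $\lambda mT$ gives

$$p_T\le\frac1{2n}+f(\bar q)+\frac{4W}\delta+o(1).$$

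Substituting the value of $\kappa$ and letting $T\to\infty$ proves the lemma. ∎

### 3. Proof of Lemma 3

The inequality $p\ge p'$ follows from the definitions. Fix a server, and let $M_i$ be the number of customers it receives in epoch $i$. Let $Z_i$ be $(\tau+\sigma)M_i$, less $\sigma$ for each pair that lies wholly in epoch $i$ and is bunched at this server. Then $Z_i$ bounds the work the server receives in epoch $i$.

The $Z_i$ are identically distributed. By symmetry, $\mathbb EM_i=2\lambda L$ and $\mathbb EZ_i=L\rho(p')$. Since $L\ge H$, no pair meets two non-adjacent epochs. The $Z_i$ with even index are therefore independent, as are those with odd index. For the same reason, $M_i$ is independent of $(Z_j)_{j\le i-2}$.

The workload at time $t$ is the supremum, over $t'\le t$, of the work arriving in $[t',t]$ minus $t-t'$. For $i\ge2$, a customer arriving in epoch $i$ thus waits at most $Z_i+Z_{i-1}+R_i$, where

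$$R_i=\max_{0\le j\le i-1}\ \sum_{a=1}^{j}(Z_{i-1-a}-L).$$

Kingman's bound [19] states that a random walk started at zero, with independent identically distributed steps of mean $-\mu<0$ and variance $v$, has expected maximum at most $v/(2\mu)$. Applying it separately to the even and odd terms gives

$$\mathbb ER_i\le\frac{\operatorname{Var}Z_0}{L(1-\rho(p'))}\le\frac{(\tau+\sigma)^2\,\mathbb E[M^2]}{L(1-\rho(p'))}.$$

By Cauchy–Schwarz and the independence of $M_i$ and $R_i$, the expected total waiting time of these $M_i$ customers is at most

$$2(\tau+\sigma)\,\mathbb E[M^2]+2\lambda L\,\mathbb ER_i.$$

Dividing by $2\lambda L$ proves the lemma. ∎

## Appendix E: Similarity Joins

*Proof of Theorem 5.* For the classical bound, fix the shared randomness. Let $F_s$ and $G_s$ be the probabilities that the members of pair $1$ are copied to $s$. By (∗), their means are at most $\Lambda/k$. The first part of Lemma 4 gives $p\le m(\Lambda/k)^{2/(1+\eta)}$. Hence

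$$p\le p^{(1+\eta)/2}\le m^{(1+\eta)/2}\Lambda/k.$$

The resulting inequality is linear in $p$ and $\Lambda$, so it survives averaging over the shared randomness.

For the quantum bound, use the key-basis measurements with $\ell=1$, $D=4k$ and

$$N=m\left\lceil\frac{64k\ln(1/\varepsilon)}{\eta^2m}\right\rceil.$$

Assign $N/m$ registers to each server, and copy each customer to the server of every register that clicks for it. A register clicks at most once per router, so $\Lambda\le2N/m$.

Tag a pair with feature vectors $x$ and $y$, and condition on $R=P_AP_B$. The variable $x^{\mathsf T}Ry$ has mean at least $\eta(D-2k)=\eta D/2$. It is the sum of the terms $R_{aa}x_ay_a$ and, for $a<a'$, the terms $R_{aa'}x_ay_{a'}+R_{a'a}x_{a'}y_a$.

The diagonal terms are independent. Each off-diagonal term is uncorrelated with every other term, because negating a suitable coordinate pair $(x_a,y_a)$ changes the sign of exactly one of the two. The variance of $x^{\mathsf T}Ry$ is therefore at most $2\sum_{a,a'}R_{aa'}^2\le2D$.

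By Chebyshev's inequality and (B1), $\omega\ge\eta^2/16$ except with probability $32/(\eta^2D)=8/(\eta^2k)$. When this holds, the probability that no register clicks for both members is $(1-\omega/D)^N\le\varepsilon$. ∎

## References

[1] F. Ferreira da Silva and S. Wehner, Entanglement improves coordination in distributed systems, arXiv:2602.04588 (2026).

[2] J. Gardiner, O. Romero, B. Tivnan, N. Dal Fabbro and G. J. Pappas, Learning to coordinate via quantum entanglement in multi-agent reinforcement learning, arXiv:2602.08965 (2026).

[3] D. Ding and X. Xu, Quantum telepathy: a quantum technology with near-term applications, arXiv:2603.10883 (2026).

[4] C. Li, S. Kikura, A. Goban, H. Yamasaki and S. Sunami, Operational criteria for quantum advantage in latency-constrained nonlocal games, arXiv:2604.07451 (2026).

[5] V. Arun, V. Chidambaram and S. Aaronson, Faster-than-light coordination for networked systems with quantum non-local games, HotNets (2025).

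[6] W. Bolduc and M. Jennings, Quantum coloring games on complete graphs, arXiv:2611.19002 (2026).

[7] S. Khot and N. Vishnoi, The unique games conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$, FOCS (2005).

[8] J. Kempe, O. Regev and B. Toner, Unique games with entangled provers are easy, FOCS (2008).

[9] H. Buhrman, O. Regev, G. Scarpa and R. de Wolf, Near-optimal and explicit Bell inequality violations, arXiv:1012.5043 (2010).

[10] A. Broder, On the resemblance and containment of documents, Compression and Complexity of Sequences (1997).

[11] T. Holenstein, Parallel repetition: simplifications and the no-signaling case, STOC (2007).

[12] P. Indyk and R. Motwani, Approximate nearest neighbors: towards removing the curse of dimensionality, STOC (1998).

[13] R. Motwani, A. Naor and R. Panigrahy, Lower bounds on locality sensitive hashing, SoCG (2006).

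[14] R. O'Donnell, Y. Wu and Y. Zhou, Optimal lower bounds for locality-sensitive hashing (except when q is tiny), ACM Trans. Comput. Theory 6 (2014).

[15] A. Andoni and I. Razenshteyn, Tight lower bounds for data-dependent locality-sensitive hashing, SoCG (2016).

[16] P. Beame and C. Rashtchian, Massively-parallel similarity join, edge-isoperimetry, and distance correlations on the hypercube, arXiv:1611.04999 (2016).

[17] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[18] M. Horodecki and P. Horodecki, Reduction criterion of separability and limits for a class of distillation protocols, Phys. Rev. A 59, 4206 (1999).

[19] J. F. C. Kingman, Some inequalities for the queue GI/G/1, Biometrika 49, 315 (1962).

[20] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017).
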